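# The Smoothest Densities of High Order With Given Quantiles or Variance

Claude

*Autonomous unpublished manuscript*

Oversmoothing bounds rest on the least value of $\int\{f^{(k)}\}^2$ among densities of a given scale. When the scale is the range, this value grows faster than any exponential in $k$. We find its exact asymptotic form as $k\to\infty$ when the scale is fixed by two quantiles with equal tail probabilities, or by the variance. For quantiles it is an explicit multiple of $\Omega^{2k}k^{-3}$, with $\Omega$ determined by a prolate spheroidal eigenvalue. For unit variance it is $e^{4\gamma-4}\pi^{2k+6}/(8k^7)$, where $\gamma$ is Euler's constant. In both cases the nearly smoothest densities converge to a band-limited density, which is itself too rough by a constant factor. For quantiles the factor is $e^4/(2\pi^2)$, whatever the tail probability.

KEY WORDS: Oversmoothing; Higher-order kernels; Band-limited densities; Prolate spheroidal wave functions.

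## 1. INTRODUCTION

Terrell and Scott (1985) bounded optimal smoothing parameters by minimizing the roughness

$$R_k(f)=\int_{-\infty}^{\infty}\{f^{(k)}(x)\}^2\,dx$$

over densities of a given scale. For densities supported on an interval of unit length, their Lemma 1 gives the minimum $(2k)!(2k+1)!/(k!)^2$ for every $k$. Their Lemma 2 replaces the range by a pair of quantiles, but only for $k=1,2$. Terrell (1990) took up the variance and proposed the beta$(k+2,k+2)$ density as the smoothest of order $k$. All of these densities are polynomials or splines with compact support, as are the related kernels of Müller (1984). Böttcher and Widom (2007) found the large-order behavior of a sharp constant of a similar kind, on a bounded interval and without a sign constraint.

We ask how smooth a density can be at high order once a fixed amount of probability is allowed outside the interval. We answer this for equal tail probabilities, and the same argument settles the case of the variance. The results are asymptotic in $k$ and include the leading constants.

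## 2. SOME BAND-LIMITED DENSITIES

Write $\hat f(\omega)=\int f(x)e^{i\omega x}dx$ and $z=x+iy$. Let $B_c$ be the space of square integrable functions whose transforms vanish outside $[-c,c]$. For a fixed $f$, the sequence $R_k(f)^{1/(2k)}$ tends to the highest frequency present in $f$ (Bang 1990). This suggests looking first for the density of least bandwidth. We treat two classes together. The letter $C$ denotes constants that may depend on the class but not on $k$.

*Case Q.* Fix $0<\varepsilon<\frac12$ and put $\lambda=1-2\varepsilon$. The class consists of the densities with $F(-1)=1-F(1)=\varepsilon$.

We use the following facts (Slepian and Pollak 1961; Osipov, Rokhlin, and Xiao 2013). The maximum of $\int_{-1}^1|g|^2/\int|g|^2$ over $B_c$ increases continuously from 0 to 1 with $c$. Choose $c$ so that it equals $\lambda$. The maximizers are then the multiples of a real, even function $\psi$, the first prolate spheroidal wave function, which we normalize by $\int_{-\infty}^{\infty}\psi^2=1$. It satisfies $\psi(1)\ne0$ and

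$$\psi(z)=\frac1\mu\int_{-1}^1\psi(t)e^{iczt}\,dt,\qquad \mu>0,\qquad \lambda=\frac{c\mu^2}{2\pi}. \tag{2.1}$$

Two integrations by parts give, for $|z|\geq1$,

$$\psi(z)=\frac{2\psi(1)}{\mu c}\,\frac{\sin cz}{z}+O(e^{c|y|}|z|^{-2}).$$

*Case S.* The class consists of the densities with mean 0 and variance 1. Take $c=\pi/2$ and

$$\psi(x)=\frac2\pi\,\frac{\cos(\pi x/2)}{1-x^2}.$$

Then $\psi^2$ is the density of Bohman (1960). Wirtinger's inequality for $\hat g$ gives $\int x^2|g|^2\geq\int|g|^2$ on $B_c$, with equality only for multiples of $\psi$.

In both cases put $\Omega=2c$. The remaining notation is in Table 1.

*Table 1. Notation for the Two Cases*

| Case | $w(x)$ | $p$ | $\kappa$ | $A$ | $G$ |
|---|---|---|---|---|---|
| Q | $I_{[-1,1]}(x)-\lambda$ | 0 | $\lambda$ | $2\lvert\psi(1)\rvert/(\mu c)$ | $2\psi(1)^2$ |
| S | $1-x^2$ | 2 | 1 | $2/\pi$ | 2 |

In each case $G=\frac12\pi\kappa A^2\Omega$, and

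$$\int w|g|^2\leq0\quad\text{for } g\in B_c, \tag{2.2}$$

with equality exactly for the multiples of $\psi$. Moreover $|\psi(z)|\leq Ce^{c|y|}$, and

$$w(x)\psi(x)^2=-\frac{\kappa A^2}{2}\,\frac{1\pm\cos\Omega x}{x^2}+O(|x|^{-3})\quad\text{as }|x|\to\infty, \tag{2.3}$$

$$|\psi(z)|\sim\tfrac12A\,|z|^{-1-p/2}e^{cy}\quad\text{as }y\to\infty,\text{ uniformly in }x. \tag{2.4}$$

## 3. BOUNDS ON ROUGHNESS

Let $m_k$ be the infimum of $R_k$ over the class in question.

*Theorem 1.* In Case Q, for fixed $\varepsilon$ and $k\to\infty$,

$$m_k\sim\frac{2\pi\,\psi(1)^4}{e^4\lambda^2}\;\frac{\Omega^{2k+1}}{k^3}.$$

*Theorem 2.* In Case S, as $k\to\infty$,

$$m_k\sim\frac{e^{4\gamma-4}}{8}\;\frac{\pi^{2k+6}}{k^7}.$$

The next theorem describes the densities that come close to these bounds.

*Theorem 3.* (a) In either case, let $f_k$ be members of the class with $\limsup R_k(f_k)^{1/(2k)}\leq\Omega$. Then $f_k\to\psi^2$ locally uniformly and in $L^1$. (b) The ratio $R_k(\psi^2)/m_k$ tends to $e^4/(2\pi^2)\approx2.77$ in Case Q, for every $\varepsilon$, and to $5e^{4-4\gamma}/\pi^2\approx2.75$ in Case S.

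Thus the limiting density does not supply the constant. As we will see, the constant is determined at distances of order $k$ from the center, where there is very little probability.

To state Theorems 1 and 2 in one formula, put

$$b=\frac k\Omega,\qquad J=\frac{e^2}{\pi}\,(2e^{-\gamma})^{2p},$$

$$T_k=\frac{G^2\,\Omega^{2k}}{2\kappa^2J\,k^2b^{2p+1}}=\frac{\pi^2A^4\,\Omega^{2k}}{8J\,b^{2p+3}}. \tag{3.1}$$

Both theorems say that $m_k\sim e^{-2}T_k$.

## 4. NEARLY SMOOTHEST DENSITIES

We will damp the tails of $\psi$ and slowly speed up their oscillation. Define

$$V(\zeta)=\frac{\pi\zeta/2}{\sinh(\pi\zeta/2)},\qquad L(\xi)=\frac{\pi}{4\cosh^2(\pi\xi/2)},\qquad v(\xi)=\frac12\log\frac{(1+\xi^2)^p}{J\,L(\xi)}.$$

Here $L$ is a logistic density, and $J$ is the constant that makes $\int vL=0$. By Jensen's inequality, $v$ minimizes $\int(1+\xi^2)^pe^{-2v}$ under that constraint, and the minimum is $J$. This way of choosing $v$ is borrowed from Szegő's extremal problem (Grenander and Szegő 1958).

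*Lemma 1.* There is an odd function $\theta$, analytic for $|\operatorname{Im}\zeta|<2$ and real on the real line, such that for real $\xi$:

(a) $\theta'(\xi)\geq-C$ and $|\theta'(\xi)|\leq C\xi^2$;

(b) $\eta(|\xi|-C)\leq\operatorname{Im}\theta(\xi+i\eta)\leq2|\xi|+C$ for $0\leq\eta\leq1$;

(c) $\operatorname{Im}\theta(\xi+i)=v(\xi)$.

The proof is in Appendix A. From now on $k$ is large, and

$$\phi(z)=z+\theta(z/b)/\Omega .$$

On the real line $\phi$ is odd, $\phi'\geq\frac12$, and $\phi'(x)=1+O(x^2/k^3)$. Define $a$ by $\phi(a)=1$, so that $a=1+O(k^{-3})$. For $z=b(\xi+i\eta)$ with $0<\eta\leq1$,

$$\Omega\operatorname{Im}\phi(z)\geq\eta(k/2+|\xi|),\qquad\text{and}\qquad\Omega\operatorname{Im}\phi(z)=k+v(\xi)\ \text{ when }\eta=1. \tag{4.1}$$

*Lemma 2.* Let $g(x)=\psi\{\phi(x)\}V(x/b)$. The density proportional to $g^2$, rescaled to belong to the class, has roughness at most $\{1+o(1)\}e^{-2}T_k$.

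*Proof.* The function $g$ is even and tends to $\psi$ locally uniformly. Since $g^2\leq C/(1+x^2)$, we have $\int g^2\to1$. We find first the scale of $g^2$ and then its roughness.

In Case Q we have $w(x/a)=w\{\phi(x)\}$. In Case S,

$$\frac{w(x/a)}{w\{\phi(x)\}}=\frac1{a^2}\cdot\frac{a-x}{\phi(a)-\phi(x)}\cdot\frac{a+x}{\phi(a)-\phi(-x)}.$$

By the mean value theorem, in both cases

$$w(x/a)=w\{\phi(x)\}\,\phi'(x)\,[1+O\{(1+x^2)/k^3\}].$$

Now $|w\psi^2|\leq C/(1+x^2)$ and $|\phi(x)|\geq|x|/2$. So the error term contributes at most $Ck^{-3}\int V(x/b)^2\phi'(x)\,dx=O(k^{-2})$ to $\int w(x/a)g^2$. Substituting $\phi(x)=b\xi$ and subtracting $\int w\psi^2=0$, we get

$$b\int w(x/a)g^2\,dx=\int b^2(w\psi^2)(b\xi)\,\big[V\{\phi^{-1}(b\xi)/b\}^2-1\big]\,d\xi+O(k^{-1}).$$

The bracket is bounded in absolute value by $C\min(\xi^2,1)$ and tends to $V(\xi)^2-1$. The factor before it is bounded by $C/\xi^2$. By (2.3), dominated convergence, and the Riemann–Lebesgue lemma, the limit is

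$$\frac{\kappa A^2}{2}\int\frac{1-V(\xi)^2}{\xi^2}\,d\xi=\frac{\kappa A^2}{2}\Big[\frac\pi2\coth\frac{\pi\xi}2-\frac1\xi\Big]_{-\infty}^{\infty}=\frac{\pi\kappa A^2}{2}.$$

Hence $\int w(x/a)g^2\sim G/k$. In Case S this says that the normalized density has standard deviation

$$s=1-1/k+o(1/k).$$

In Case Q its upper $\varepsilon$ quantile $s$ has the same expansion, because the density tends to $\psi(1)^2=G/2>0$ at points tending to $\pm1$. Rescaling to $s=1$ multiplies the roughness by $s^{2k+1}$, which tends to $e^{-2}$.

It remains to show that $R_k(g^2)\leq\{1+o(1)\}T_k$. The function $g$ is analytic on the strip $|y|\leq b$. By Lemma 1(b) it is bounded there by a multiple, depending on $k$, of $(1+|\xi|)e^{|\xi|-\pi|\xi|/2}$, where $\xi=x/b$. We may therefore shift the contour in the Fourier transform of $g^2$. Since $(\omega/\Omega)^k\leq e^{b\omega-k}$ for $\omega>0$, Plancherel's theorem gives

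$$R_k(g^2)=\frac1\pi\int_0^\infty\omega^{2k}\,|\widehat{g^2}(\omega)|^2\,d\omega\leq2\,\Omega^{2k}e^{-2k}\int|g(x+ib)|^4\,dx. \tag{4.2}$$

We have $|V(\xi+i)|^2=\pi(1+\xi^2)L(\xi)$. Also $\phi(z)/z\to1$ at $z=b(\xi+i)$, for each fixed $\xi$. So (2.4) and (4.1) give

$$e^{-2k}b^{2p+4}\,|g\{b(\xi+i)\}|^4\to\frac{A^4}{16}\,\frac{e^{2v(\xi)}|V(\xi+i)|^4}{(1+\xi^2)^{p+2}}=\frac{\pi^2A^4}{16J}\,L(\xi).$$

Because $|\phi|\geq b/2$ on this line, the left side is dominated by the integrable function $Ce^{2v(\xi)}|V(\xi+i)|^4$. The right side of (4.2) is therefore asymptotic to $T_k$. ∎

## 5. A MATCHING LOWER BOUND

Sharp inequalities for band-limited functions are often proved by quadrature at the zeros of the extremal function (see Frappier and Olivier 1993 for such formulas). Our densities are not band-limited, so we encode the quadrature rule in an analytic function and move its nodes by the same map $\phi$.

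In Case S put $E(z)=e^{i\pi z}/(1+e^{i\pi z})$. In Case Q put

$$E(z)=\frac{\Psi(z)}{\psi(z)},\qquad\Psi(z)=\frac1{2\pi i}\int\frac{w(t)\psi(t)}{t-z}\,dt.$$

*Lemma 3.* In both cases $E$ is analytic for $y>0$ and satisfies $|E(z)|\leq C(1+1/y)e^{-\Omega y}$. Further, $|E(z)|e^{\Omega y}\to\kappa$ as $y\to\infty$, uniformly in $x$. In Case Q, $2\operatorname{Re}E$ is at least the Poisson integral of $w$.

The proof is in Appendix B.

*Lemma 4.* Let $f$ be a density with $R_k(f)<\infty$, and with finite variance in Case S. Then

$$\Big[\int w(x/a)f(x)\,dx\Big]_+^2\leq\{1+o(1)\}\,2\kappa^2Jb^{2p+1}\Big\{\Omega^{-2k}R_k(f)+2k^{-10}\!\int f^2\Big\},$$

where the term $o(1)$ does not depend on $f$.

*Proof.* Multiplying by smooth cutoffs and passing to the limit, we need only prove the inequality for nonnegative $f$ with compact support. For $0<y\leq b$ define

$$\Phi(z)=(1-z^2/a^2)^{p/2}\,E\{\phi(z)\}.$$

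*Step 1: boundary values.* We claim that

$$\liminf_{y\downarrow0}\int f(x)\,2\operatorname{Re}\Phi(x+iy)\,dx\geq\int w(x/a)f(x)\,dx. \tag{5.1}$$

In Case Q this follows from Lemma 3 and bounded convergence, since the Poisson integral of $w$ at $\phi(x+iy)$ tends to $w(x/a)$ for $x\neq\pm a$.

In Case S we have $2\Phi(z)=1-z^2/a^2+U(z)$, where

$$U(z)=i(1-z^2/a^2)\tan\{\pi\phi(z)/2\}.$$

The function $U$ is meromorphic near the real line and purely imaginary on it. Its real poles are the points $x_j$ at which $\phi$ is an odd integer other than $\pm1$. The principal parts are $ir_j/(z-x_j)$, with

$$r_j=\frac{2(x_j^2/a^2-1)}{\pi\phi'(x_j)}>0,$$

so they have positive real part for $y>0$. After finitely many of them are subtracted, the remainder has real part $O(y)$ over the support of $f$. This proves (5.1).

*Step 2: the transform of $\Phi$.* By Lemma 3 and (4.1),

$$|\Phi\{b(\xi+i\eta)\}|\leq Cb^p(1+|\xi|)^p\,\eta^{-1}e^{-\eta|\xi|}.$$

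By Cauchy's theorem, then,

$$D(\omega)=\frac1{2\pi}\int\Phi(x+iy)e^{-i\omega(x+iy)}\,dx$$

does not depend on $y\in(0,b]$, and $|D(\omega)|\leq Ce^{\omega y}k^3(b/y)^4$. Taking $y=1/\omega$ gives

$$|D(\omega)|\leq Ck^7\omega^4\qquad(\omega\geq\Omega). \tag{5.2}$$

Next take $y=b$. Plancherel's theorem, Lemma 3, (4.1), and dominated convergence give

$$\int|D(\omega)|^2e^{-2b(\omega-\Omega)}d\omega=\frac{e^{2k}}{2\pi}\int|\Phi(x+ib)|^2dx\sim\frac{\kappa^2b^{2p+1}}{2\pi}\int(1+\xi^2)^pe^{-2v}d\xi=\frac{\kappa^2Jb^{2p+1}}{2\pi}. \tag{5.3}$$

*Step 3: change of weight.* Let $\rho(\omega)=(\omega_+/\Omega)^{2k}+k^{-10}$. Put $t=b(\omega-\Omega)$ and $M=k^{1/3}$. There are three ranges.

1. If $t\leq-M$, then $1/\rho\leq k^{10}\leq e^{-2t}$.
2. If $|t|\leq M$, then $1/\rho\leq(1+t/k)^{-2k}\leq e^{2M^2/k}e^{-2t}$, and $M^2/k\to0$.
3. By (5.2), the integral of $|D|^2/\rho$ over $t\geq M$ is at most $Ck^{14}(1+M/k)^{9-2k}$, which tends to zero.

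With (5.3), these show that

$$\int\frac{|D|^2}{\rho}\leq\{1+o(1)\}\frac{\kappa^2Jb^{2p+1}}{2\pi}. \tag{5.4}$$

On the other hand,

$$\int\rho\,|\hat f|^2=\pi\,\Omega^{-2k}R_k(f)+2\pi k^{-10}\int f^2. \tag{5.5}$$

Parseval's identity gives $\int f(x)\Phi(x+iy)\,dx=\int D(\omega)e^{-\omega y}\hat f(\omega)\,d\omega$. This tends to $\int D\hat f$ as $y\downarrow0$. The convergence is dominated by $|D\hat f|$ for $\omega>0$ and by $|De^{-b\omega}\hat f|$ for $\omega<0$, and these are integrable by (5.3)–(5.5). Thus (5.1) yields

$$\int w(x/a)f(x)\,dx\leq2\int|D\hat f|.$$

Now apply the Cauchy–Schwarz inequality with (5.4) and (5.5). ∎

*Proofs of Theorems.* We start with Theorem 3(a). We have $|\hat f_k|\leq1$. For each $T>\Omega$, the hypothesis implies that the integrals of $|\hat f_k|^2$ and $|\hat f_k|$ over $|\omega|>T$ tend to zero. So every subsequence has a further subsequence along which $\hat f_k$ converges weakly in $L^2$ to a function vanishing outside $[-\Omega,\Omega]$. By Fourier inversion, $f_k$ converges locally uniformly along it to some $f\geq0$ with $\int f\leq1$ and with spectrum in $[-\Omega,\Omega]$. Any such function is $|g|^2$ for some $g\in B_c$ (Boas 1954, theorem 7.5.1).

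In Case Q we have $\int_{-1}^1f=\lambda$. In Case S, Chebyshev's inequality gives $\int f=1$ and Fatou's lemma gives $\int x^2f\leq1$. In both cases $\int wf\geq0$ and $f\neq0$. By (2.2), $g$ is a multiple of $\psi$, and the same constraints force $f=\psi^2$. Scheffé's lemma gives convergence in $L^1$.

For Theorems 1 and 2, Lemma 2 shows that $m_k\leq\{1+o(1)\}e^{-2}T_k$. Choose $f_k$ in the class with $R_k(f_k)\leq m_k+k^{-10}\Omega^{2k}$. Theorem 3(a) applies to this sequence. Let $s=1-1/k$ and $f(x)=f_k(x/s)/s$. Then

$$R_k(f)\sim e^2R_k(f_k),\qquad\int f^2\leq\Omega/\pi+\Omega^{-2k}R_k(f)=O(1).$$

The integral $\int w(x/a)f$ equals $1-s^2/a^2$ in Case S and $\int_{1<|x|<a/s}f_k$ in Case Q. Both are asymptotic to $G/k$, the latter by Theorem 3(a). Lemma 4 now gives

$$\{1-o(1)\}\,G^2/k^2\leq2\kappa^2Jb^{2p+1}e^2\,\Omega^{-2k}R_k(f_k)+O(k^{-5}).$$

Hence $R_k(f_k)\geq\{1-o(1)\}e^{-2}T_k$. Since $k^{-10}\Omega^{2k}=o(T_k)$, we conclude that $m_k\sim e^{-2}T_k$.

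For Theorem 3(b) we need the transform of $\psi^2$ at $\Omega-u$ as $u\downarrow0$. In Case Q, (2.1) shows that $|\hat\psi|$ tends to $\pi A$ at the ends of $(-c,c)$. The transform of $\psi^2$ is therefore asymptotic to $\pi A^2u/2$. In Case S it equals $(\sin u-u\cos u)/\pi$, which is asymptotic to $u^3/(3\pi)$. The beta integral then gives, respectively,

$$R_k(\psi^2)\sim\frac{\pi A^4\,\Omega^{2k+3}}{16k^3}\qquad\text{and}\qquad R_k(\psi^2)\sim\frac{5\pi^{2k+4}}{8k^7}.$$

Dividing by $e^{-2}T_k$ gives the stated limits. ∎

## 6. RELATIONSHIP TO WINDOW WIDTHS

For a kernel $K$ of order $k$, the window width that minimizes the asymptotic integrated mean squared error is

$$h=C_K\,n^{-1/(2k+1)}R_k(f)^{-1/(2k+1)},$$

where $C_K$ depends only on the kernel. A lower bound on roughness is thus an upper bound on $h$. Table 2 shows how the factor $R_k(f)^{-1/(2k+1)}$ behaves for large $k$. The first row follows from Lemma 1 of Terrell and Scott (1985), and the next two from our Theorems 1 and 2, with $c\approx0.848$ when $\varepsilon=\frac14$. The last two follow from Stirling's formula.

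*Table 2. Large-Order Behavior of $R_k(f)^{-1/(2k+1)}$*

| Density | Asymptotic value |
|---|---|
| Smoothest with range $r$ | $er/(4k)$ |
| Smoothest with interquartile range IQR | $\mathrm{IQR}/(4c)\approx0.295\,\mathrm{IQR}$ |
| Smoothest with standard deviation $\sigma$ | $\sigma/\pi$ |
| Beta$(k+2,k+2)$ with standard deviation $\sigma$ | $e\sigma/(2k)^{1/2}$ |
| Gaussian with standard deviation $\sigma$ | $\sigma(e/k)^{1/2}$ |

At orders 1 and 2, Terrell and Scott found the Gaussian widths to lie just under their bounds. At high order the Gaussian width falls short of the sharp bound by a factor of order $k^{1/2}$, and so does the beta width. In particular, the beta formula is not a valid oversmoothing bound for large $k$.

## 7. CONCLUSIONS

At low orders the range, the quantiles, and the variance give oversmoothing rules of the same kind. At high orders they separate. A density confined to an interval has superexponential roughness, whereas any fixed positive probability in each tail permits exponential roughness. The base of the exponential is fixed by a band-limited extremal problem. The constant comes from a second extremal problem in the far tails, which is solved by $V$ and $\theta$.

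We have not treated unequal tail probabilities, and we have not bounded the rate of convergence. The formulas should not be used as numerical values for small $k$. At $k=2$, for instance, the expression in Theorem 2 is about 17, while the known minimum is $35/243$.

## APPENDIX A: PROOF OF LEMMA 1

We first check that $\int vL=0$. The logistic density $L$ has entropy $2-\log\pi$ and characteristic function $t/\sinh t$. From $\log(1+\xi^2)=2\int_0^\infty e^{-t}(1-\cos\xi t)\,dt/t$ we get

$$\int L(\xi)\log(1+\xi^2)\,d\xi=2\int_0^\infty\Big(\frac{e^{-u/2}}u-\frac1{e^u-1}\Big)du=2(\log2-\gamma).$$

Thus $\int L\log\{(1+\xi^2)^p/L\}=\log J$, as required.

Both $v$ and $L$ are even and analytic for $|\operatorname{Im}\zeta|<1$. On closed substrips, $v$ grows at most linearly and $L$ decays exponentially. Define $\theta$ by $\theta(0)=0$ and

$$\theta'(\zeta)=\int v(\zeta/2+t)\,L(\zeta/2-t)\,dt .$$

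This is even and analytic for $|\operatorname{Im}\zeta|<2$. For real $\zeta$, and hence for $|\operatorname{Im}\zeta|<1$, it equals $\int v(t)L(\zeta-t)\,dt$. For real $t$,

$$|t|-C\leq v(t)\leq2|t|+C. \tag{A.1}$$

So on the real line $\theta'$ is bounded below and grows at most linearly. It is even and vanishes at zero, and (a) follows.

Integrating $\theta'$ vertically gives, for $0<\eta<1$,

$$\operatorname{Im}\theta(\xi+i\eta)=\int v(\xi-t)P_\eta(t)\,dt,\qquad P_\eta(t)=\frac{\sin\pi\eta}{2(\cosh\pi t+\cos\pi\eta)}.$$

The kernel $P_\eta$ is positive and even, with total mass $\eta$ and with $\int|t|P_\eta\leq C$. Jensen's inequality gives $\int|\xi-t|P_\eta(t)\,dt\geq\eta|\xi|$. Part (b) now follows from (A.1), and extends to $\eta=0,1$ by continuity. As $\eta\uparrow1$, $P_\eta$ is an approximate identity with exponential tails, which proves (c). ∎

## APPENDIX B: PROOF OF LEMMA 3

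Case S is immediate from the formula for $E$, so consider Case Q. Since $\psi$ maximizes the quadratic form in (2.2),

$$\int w\psi g=0\quad\text{for all } g\in B_c. \tag{B.1}$$

Fix $z$ with $y>0$, and let $g(t)=\{\psi(t)-\psi(z)\}/(t-z)$. This function belongs to $B_c$. It is not a multiple of $\psi$, because $\psi$ is not rational. Hence $\int w|g|^2<0$. By (B.1),

$$\int\frac{w(t)\psi(t)^2}{t-z}\,dt=2\pi i\,\psi(z)\Psi(z).$$

The Poisson integral of $w$ is the real part of

$$W(z)=-\lambda+\frac1{\pi i}\int_{-1}^1\frac{dt}{t-z}.$$

Expanding $|g|^2$ and using $y/|t-z|^2=\operatorname{Im}\{1/(t-z)\}$, we find, with all functions evaluated at $z$,

$$0>\frac y\pi\int w|g|^2=2\operatorname{Re}(\psi\Psi)-4\operatorname{Re}\psi\operatorname{Re}\Psi+|\psi|^2\operatorname{Re}W=-2\operatorname{Re}(\bar\psi\Psi)+|\psi|^2\operatorname{Re}W.$$

It follows that $\psi(z)\neq0$. So $E$ is analytic, and $2\operatorname{Re}E>\operatorname{Re}W$.

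Now apply (B.1) to the function $\{1-e^{ic(z-t)}\}/(t-z)$, which also belongs to $B_c$. This shows that $\Psi(z)$ is unchanged if the factor $e^{ic(z-t)}$ is inserted in its integrand. The constant part $-\lambda$ of $w$ then contributes nothing, since $\psi(t)e^{-ict}$ and $1/(t-z)$ both lie in the Hardy space $H^2$ of the lower half-plane. By (2.1), as $y\to\infty$,

$$\Psi(z)=\frac{e^{icz}}{2\pi i}\int_{-1}^1\frac{\psi(t)e^{-ict}}{t-z}\,dt=-\frac{\mu\psi(1)e^{icz}}{2\pi iz}\{1+O(1/|z|)\}.$$

With (2.4), this gives $|E(z)|e^{\Omega y}\to c\mu^2/(2\pi)=\lambda$ uniformly in $x$. In particular, the required bound on $E$ holds for $y\geq Y$, for some $Y$.

Finally, the function $H=2E-W$ has positive real part and is bounded on the line $y=Y$. Map the half-plane onto the disk with $x+iY$ going to the center. Carathéodory's inequality then gives $|H(x+iy)|\leq2(Y/y)|H(x+iY)|$ for $0<y\leq Y$. Since $|W|\leq1+1/y$, the bound on $E$ holds for all $y>0$. ∎

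## REFERENCES

Bang, H. H. (1990), "A Property of Infinitely Differentiable Functions," *Proceedings of the American Mathematical Society*, 108, 73–76.

Boas, R. P. (1954), *Entire Functions*, New York: Academic Press.

Bohman, H. (1960), "Approximate Fourier Analysis of Distribution Functions," *Arkiv för Matematik*, 4, 99–157.

Böttcher, A., and Widom, H. (2007), "From Toeplitz Eigenvalues Through Green's Kernels to Higher-Order Wirtinger–Sobolev Inequalities," *Operator Theory: Advances and Applications*, 171, 73–87.

Frappier, C., and Olivier, P. (1993), "A Quadrature Formula Involving Zeros of Bessel Functions," *Mathematics of Computation*, 60, 303–316.

Grenander, U., and Szegő, G. (1958), *Toeplitz Forms and Their Applications*, Berkeley: University of California Press.

Müller, H.-G. (1984), "Smooth Optimum Kernel Estimators of Densities, Regression Curves and Modes," *Annals of Statistics*, 12, 766–774.

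Osipov, A., Rokhlin, V., and Xiao, H. (2013), *Prolate Spheroidal Wave Functions of Order Zero*, New York: Springer.

Slepian, D., and Pollak, H. O. (1961), "Prolate Spheroidal Wave Functions, Fourier Analysis and Uncertainty I," *Bell System Technical Journal*, 40, 43–63.

Terrell, G. R. (1990), "The Maximal Smoothing Principle in Density Estimation," *Journal of the American Statistical Association*, 85, 470–477.

Terrell, G. R., and Scott, D. W. (1985), "Oversmoothed Nonparametric Density Estimates," *Journal of the American Statistical Association*, 80, 209–214.
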